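# Learning Geodesic Distances from Noisy Samples at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the geodesic distances among $n$ random points on an unknown $d$-dimensional Riemannian manifold from one noisy observation per pair. The setting includes additive noise and random geometric graphs. The best previous guarantee on manifolds of bounded curvature is an error of $\tilde O(n^{-2/(d+5)})$. We determine the minimax exponent in every dimension $d\ge2$: the optimal root mean square error is $n^{-\min\{1/2,\,5/(d+5)\}+o(1)}$. Up to dimension five, ignorance of the manifold therefore costs nothing in the exponent. The result extends to sparse graphs. Its main ingredient is that distances depend on the metric tensor in a Lipschitz way, in Sobolev norms of order almost $-1/2$. We also give a polynomial-time estimator whose error is $\tilde O(n^{-2/(d+4)})$ on all pairs simultaneously.

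## 1 Introduction

Many datasets consist only of unreliable evidence about which items are close. A link in a social network suggests that two people are similar, and a measured delay suggests how far apart two hosts are. A standard model places the items on a hidden manifold and lets each observation depend on their geodesic distance. A single observation says little. However, the $\binom n2$ distances constrain one another, because they are lengths of shortest paths in one space. We ask how much noise these constraints can remove.

> **Problem Statement:** Points $X_1,\dots,X_n$ are drawn from an unknown distribution on an unknown manifold of bounded curvature. Neither the points nor any coordinates are revealed. Given one noisy observation of each pairwise distance, what is the smallest mean square error with which the distances can be estimated?

### 1.1 Related work

Fefferman, Ivanov, Lassas and Narayanan [7] showed that a manifold can be reconstructed from noisy intrinsic distances. Fefferman, Marty and Ren [8] allowed more general observations, and Huang, Jiradilok and Mossel [11] treated random geometric graphs. The strongest rate we know of is in [12]: a polynomial-time algorithm with error $\tilde O(n^{-2/(d+5)})$ on the distances. For $d>5$ this is below the spacing $n^{-1/d}$ of the sample. That work also covers sparse graphs and unknown link functions, and [13] studies general metric measure spaces. These results do not identify the minimax rate on manifolds.

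Least squares over latent labels is standard in graphon estimation [9]. If the distance is treated as an arbitrary twice differentiable function of $2d$ variables, the usual entropy calculation gives the error $n^{-2/(d+2)}$. Our rate is faster in every dimension $d\ge3$.

Our analysis uses the fact that integration along lines gains half a derivative. In kinetic theory this is called velocity averaging [10]. We need it uniformly over metrics with only a curvature bound, and we prove this by adapting the multiplier of Jabin, Lin and Tadmor [14]. Our second estimator propagates confidence intervals by the triangle inequality, as in [16, 15].

### 1.2 Main contributions

- We give an estimator with mean square error $n^{-10/(d+5)+o(1)}+O(\log n/n)$ (Theorem 4.1). The guarantee in [12] corresponds to $\tilde O(n^{-4/(d+5)})$.
- We prove a lower bound of order $n^{-10/(d+5)}+1/n$ (Theorem 4.2). The two theorems also match in their dependence on noise and sparsity.
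- For the maximum error over all pairs, with a known link and a fixed noise level, we improve the exponent $2/(d+5)$ to $2/(d+4)$ in polynomial time (Theorem 4.3).

Section 2 defines the model, Section 3 gives the estimators, and Section 4 states their guarantees. The longer proofs are in the Appendix.

## 2 Problem setup and summary of our approach

Fix $d\ge2$ and $\Lambda,L\ge1$. Let $\mathfrak M$ be the class of triples $(M,g,\mu)$ in which $(M,g)$ is a smooth closed connected Riemannian $d$-manifold with

$$|\sec|\le\Lambda,\qquad \operatorname{inj}\ge1/\Lambda,\qquad \operatorname{diam}\le\Lambda,$$

and $\mu$ is a probability measure with density in $[1/\Lambda,\Lambda]$ relative to volume. The points $X_i$ are independent with law $\mu$, and $D_{ij}=\operatorname{dist}_g(X_i,X_j)$.

The *link* $p:[0,\Lambda]\to[-L,L]$ is known and monotone, with $|t-t'|/L\le|p(t)-p(t')|\le L|t-t'|$. Given the points, the observations $Y_{ij}=Y_{ji}$ are independent for $i<j$ and satisfy

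$$\mathbb E\,Y_{ij}=p(D_{ij}),\qquad \mathbb E\,e^{t(Y_{ij}-p(D_{ij}))}\le e^{\sigma^2t^2}\quad\text{for }|t|\le\sigma^{-2},\tag{1}$$

where $1\le\sigma^2\le n$. There are two main examples.

- **Noisy distances:** $Y_{ij}=D_{ij}+N(0,\sigma^2)$.
- **Random geometric graphs:** the edge $ij$ is present with probability $\rho\,p(D_{ij})$, where $0\le p\le1$. Here $Y_{ij}$ is the edge indicator divided by $\rho$, and $\sigma^2=1/\rho$.

The risk of an estimator is

$$R(\hat D)=\sup_{\mathfrak M}\ \mathbb E\ \binom n2^{-1}\sum_{i<j}(\hat D_{ij}-D_{ij})^2 .$$

Constants $c,C>0$ may depend on $d,\Lambda,L$ and on fixed exponents, and may change from line to line.

Our approach is to count how many different distance functions there are. Bounded curvature allows the metric tensor to oscillate by $h^2$ on each of $h^{-d}$ cells of width $h$. Two observations show that such oscillations move a typical distance by much less than $h^2$.

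- A shortest path for one metric is a feasible path for any other. The difference of two distances is therefore trapped between two line integrals of the difference of the tensors.
- A typical geodesic crosses about $1/h$ cells, and their contributions cancel in mean square. What remains is about $h^{5/2}$.

Balancing the squared bias $h^5$ against the variance $\sigma^2h^{-d}/n^2$ gives the rate. Locating the $n$ points adds about $\sigma^2/n$.

## 3 Algorithm

### 3.1 Least squares over a net of geometries

We use the following form of the Cheeger–Gromov compactness theorem [1, 2, 5].

**Fact.** The manifolds in $\mathfrak M$ have finitely many diffeomorphism types. For every $q<\infty$ and $\alpha<1$, every sequence in $\mathfrak M$ has a subsequence whose metrics, pulled back to one manifold by suitable diffeomorphisms, are bounded in $W^{2,q}$ and converge in $C^{1,\alpha}$ to a Riemannian metric.

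Fix $0<s<1/2$ and $\alpha\in(2s,1)$. For each diffeomorphism type, fix a model $N$ with a smooth background metric $g_0$ and a finite atlas. Fix also smooth functions $\chi$, compactly supported in the charts, with $\sum\chi^2=1$. By the Fact and an argument by contradiction, there is a constant $C$ such that every manifold in $\mathfrak M$ is isometric to some $(N,g)$ with

$$g_0/C\le g\le Cg_0,\qquad \|g\|_{H^2}+\|g\|_{C^{1,\alpha}}\le C.$$

We call these representatives *admissible*. For a symmetric tensor $f$, let $\|f\|_{-s}=\sum_{\chi,i,j}\|\chi f_{ij}\|_{H^{-s}(\mathbb R^d)}$.

Almost every pair $x,y$ is joined by a unique unit-speed minimizing geodesic $\gamma$ of $g$. Define

$$I_gf(x,y)=\int_\gamma f(\dot\gamma,\dot\gamma).$$

**Lemma 3.1.** *For every admissible $g$ and smooth symmetric tensor $f$, $\ \|I_gf\|_{L^2(N\times N)}\le C\|f\|_{-s}$.*

The proof is in Appendix A.1. This linear estimate controls the nonlinear map from metrics to distances.

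**Lemma 3.2.** *Admissible metrics $g,g'$ on $N$ satisfy $\|\operatorname{dist}_g-\operatorname{dist}_{g'}\|_{L^2(N\times N)}\le C\|g-g'\|_{-s}$.*

*Proof.* Let $f=g'-g$. Measuring the $g$-geodesic $\gamma$ in the metric $g'$ gives

$$\operatorname{dist}_{g'}(x,y)\le\int_\gamma\sqrt{1+f(\dot\gamma,\dot\gamma)}\le\operatorname{dist}_g(x,y)+\tfrac12I_gf(x,y).$$

Exchanging the two metrics, we obtain

$$\tfrac12I_{g'}f\le\operatorname{dist}_{g'}-\operatorname{dist}_g\le\tfrac12I_gf.$$

All admissible volume measures are comparable, so Lemma 3.1 applies to both sides. ∎

A ball of $H^2$ functions with a common compact support has $\varepsilon$-entropy $O(\varepsilon^{-d/(2+s)})$ in $H^{-s}$ [3, 6]. Let $\mathcal G_N$ be a maximal $\varepsilon$-separated set of admissible metrics on $N$ in the norm $\|\cdot\|_{-s}$. Then

$$\log|\mathcal G_N|\le C\varepsilon^{-d/(2+s)}.\tag{2}$$

Let $Z_N$ be a $(1/n)$-net of $(N,g_0)$ with at most $Cn^d$ points.

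**Algorithm 1: `NetLS`**

1. Choose $\varepsilon$ so that $\varepsilon^{2+d/(2+s)}=\sigma^2/n^2$.
2. Let $\mathcal D$ consist of the matrices $(\operatorname{dist}_g(z_i,z_j))_{i,j}$, over all models $N$, metrics $g\in\mathcal G_N$ and points $z_1,\dots,z_n\in Z_N$.
3. Return a matrix $\hat D\in\mathcal D$ that minimizes $\sum_{i<j}(Y_{ij}-p(\hat D_{ij}))^2$.

### 3.2 Uniform estimates through triangle bounds

The second estimator finds confidence intervals for pairs at a moderate distance, where the distance function is smooth. It reaches all other pairs by the triangle inequality.

Assume that $p$ is increasing, after negating $Y$ if necessary. Extend it to $\mathbb R$ with the same slope bounds, and let $\Psi'=p$. Set

$$r=(\log n/n)^{1/(d+4)},\qquad \delta=C_1r^2.$$

The small constants $\tau,\ell$ and the large constants $C_1,C_2$ are chosen in Appendix A.4. We write $\operatorname{avg}$ for an average over indices. Split $[n]$ into three nearly equal blocks. For each pair $a,b$, let $S$ be a block that contains neither.

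**Algorithm 2: `FitTri`**

1. For each block $S$ and $i,j\in S$, compute
$$T_{ij}=\max_{k\in S\setminus\{i,j\}}\Big|\operatorname*{avg}_{l\in S\setminus\{i,j,k\}}(Y_{il}-Y_{jl})Y_{kl}\Big|,\qquad S_i=\{j\in S:T_{ij}\le\tau\}.$$
2. For $i,j\notin S$, compute $\Delta^S_{ij}=\max_{k\in S}|\operatorname{avg}_{l\in S_k}(Y_{il}-Y_{jl})|$. Call $a,b$ *short* if $\Delta^S_{ab}<\ell/(4L)$, *long* if $\Delta^S_{ab}>5L\ell$, and *medium* otherwise.
3. For each medium pair, set $A=\{i\notin S:\Delta^S_{ai}\le r\}$ and $B=\{j\notin S:\Delta^S_{bj}\le r\}$. Let $(\hat u,\hat v)$ minimize the convex function
$$\operatorname*{avg}_{i\in A,\,j\in B}\big[\Psi(u_i+v_j)-Y_{ij}(u_i+v_j)\big]+\delta\big(\operatorname{avg}|u_i|+\operatorname{avg}|v_j|\big).\tag{3}$$
Set $\hat D_{ab}=\hat u_a+\hat v_b$ and $D^\pm_{ab}=\hat D_{ab}\pm C_2\delta$.
4. For each long pair, return its shortest-path distance in the graph of medium pairs with weights $D^+$.
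5. For each short pair, return $\max_k(D^-_{ak}-D^+_{bk})_+$, over those $k$ for which $a,k$ and $b,k$ are both medium.

Step 3 approximately matches row and column sums, as in estimation for the $\beta$-model [4].

## 4 Analysis

### 4.1 The minimax rate

**Theorem 4.1.** *For every $\eta>0$ there is a choice of $s$ for which, under (1), `NetLS` satisfies*

$$R(\hat D)\le C_\eta\left[\Big(\frac{\sigma^2}{n^2}\Big)^{\frac5{d+5}-\eta}+\frac{\sigma^2\log n}{n}\right].$$

A lower bound requires the observations to be noisy. Suppose that the law of $Y_{ij}$ is $Q_{D_{ij}}$, where

$$\mathrm{KL}(Q_t\,\|\,Q_{t'})\le C(t-t')^2/\sigma^2.\tag{4}$$

This holds for Gaussian noise. It also holds for random geometric graphs whose link is bounded away from $0$ and $1$.

**Theorem 4.2.** *Assume (4), and let $\Lambda$ exceed a constant depending only on $d$. For all sufficiently large $n$ and all $1\le\sigma^2\le n$, every estimator satisfies*

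$$R(\hat D)\ge c\left[\Big(\frac{\sigma^2}{n^2}\Big)^{\frac5{d+5}}+\frac{\sigma^2}{n}\right].$$

For fixed $\sigma$, the two theorems give

$$\inf_{\hat D}R(\hat D)=n^{-\min\{1,\ 10/(d+5)\}+o(1)}.$$

For $d\le4$ the risk lies between $c/n$ and $C\log n/n$, and the lower bound already holds on a known flat torus. For $d\ge6$ the unknown geometry dominates, and the lower bound holds even if the positions of the points are revealed. For sparse graphs the minimax risk is $(\rho n^2)^{-5/(d+5)}+(\rho n)^{-1}$, up to a factor $n^{o(1)}$.

### 4.2 All pairs at once

**Theorem 4.3.** *Fix $\sigma$ and assume (1). For all sufficiently large $n$, with probability at least $1-1/n$, `FitTri` satisfies*

$$\max_{a\ne b}|\hat D_{ab}-D_{ab}|\le C\,(\log n/n)^{2/(d+4)},$$

*where $C$ may depend on $\sigma$. The algorithm uses $O(n^2)$ convex programs and polynomially many further operations.*

## 5 Conclusion

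We determined the minimax exponent for estimating geodesic distances in mean square, in every dimension $d\ge2$ and throughout the range $1\le\sigma^2\le n$. The estimator that attains it uses exhaustive search, and we do not know whether an efficient one exists. For the maximum error, Theorem 4.3 improves the known rate but does not match the lower bound, so that exponent remains open. Both of our estimators require the link to be known.

# Appendix

## A Proofs and technical lemmas

### A.1 Proof of Lemma 3.1

**Reduction to the geodesic flow.** Let $\varphi_t$ be the geodesic flow of $g$ on $TN$, and let $F(x,v)=f_x(v,v)$. Write $y$ in polar coordinates about $x$. Before the cut locus the Jacobian is bounded, by Bishop's comparison theorem. Hence

$$\|I_gf\|_2^2\le C\int_0^\Lambda\int_{|v|_g=1}\Big|\int_0^TF\circ\varphi_t\,dt\Big|^2dT\le C\int_0^\Lambda\int_{1<|v|_g<2}\Big|\int_0^TF\circ\varphi_t\,dt\Big|^2dT .$$

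The integrals over $(x,v)$ use Liouville measure. The second inequality follows from the scaling identity

$$\int_0^TF(\varphi_t(x,\beta v))\,dt=\beta\int_0^{\beta T}F(\varphi_t(x,v))\,dt,\qquad \beta\in[1,2].$$

Let $w$ be smooth and supported in $\{1<|v|_g<2\}$, with $\|w\|_2=1$. Put $w_t=w\circ\varphi_{-t}$. The flow preserves Liouville measure, so by duality it suffices to prove

$$\Big|\int_0^T\!\!\int F\,w_t\,dt\Big|\le C\|f\|_{-s}\qquad(T\le\Lambda).\tag{5}$$

**Localization.** In a chart, Liouville measure is $\det g\,dx\,dv$. The function $U=\chi\,(\det g)\,w_t$, extended by zero to $\mathbb R^{2d}$, satisfies

$$\partial_tU+v\cdot\nabla_xU+\operatorname{div}_v(\Phi U)=G,\tag{6}$$

where $\Phi^k=-\Gamma^k_{ij}(x)v^iv^j$ and $G=(v\cdot\nabla\chi)(\det g)w_t$. Both $U$ and $G$ are supported in a fixed compact set and have $L^2$ norm at most $C$ at each time. On the support of $U$, the $C^{1,\alpha}$ bound on $g$ gives

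$$|\Phi(x,v)-\Phi(x',v')|\le C(|x-x'|^\alpha+|v-v'|).\tag{7}$$

Define $m^{ij}(x)=\int_0^T\!\int v^iv^jU\,dv\,dt$. The integral in (5) equals $\sum_{\chi,i,j}\int\chi f_{ij}\,m^{ij}\,dx$. It therefore suffices to show that $\|m^{ij}\|_{H^s}\le C$.

**A multiplier.** Let $\hat U(t,\xi,\zeta)$ be the Fourier transform in $(x,v)$, and write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. Choose smooth radial cutoffs $\psi,\kappa$ with values in $[0,1]$ as follows. The function $\psi$ equals one on $\{1/2\le|\xi|\le2\}$ and has compact support away from zero. The function $\kappa$ equals one on the unit ball and has compact support. For $\lambda\ge1$, set

$$a(\xi)=\psi(\xi/\lambda)^2\frac{\xi}{|\xi|^2},\qquad b(\zeta)=\kappa(\zeta/\lambda)\frac{\zeta}{\langle\zeta\rangle},\qquad E(t)=\int a(\xi)\cdot b(\zeta)\,|\hat U|^2 .$$

Since $|a\cdot b|\le C/\lambda$, we have $|E(t)|\le C/\lambda$. We now compute the three contributions of (6) to $E'(t)$.

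*Source.* The term $G$ contributes at most $C/\lambda$ in absolute value.

*Transport.* The operator $v\cdot\nabla_x$ transforms to $-\xi\cdot\nabla_\zeta$. After integration by parts, its contribution is

$$-\int\psi(\xi/\lambda)^2\;e^{\top}(\nabla b)\,e\;|\hat U|^2,\qquad e=\xi/|\xi|.$$

We have

$$e^\top\nabla\big(\zeta/\langle\zeta\rangle\big)e=\langle\zeta\rangle^{-1}-(e\cdot\zeta)^2\langle\zeta\rangle^{-3}\ge\langle\zeta\rangle^{-3}.$$

The derivative of the cutoff is $O(1/\lambda)$, and $\langle\zeta\rangle^{-3}\le1/\lambda$ wherever the cutoff is less than one. Thus $e^\top(\nabla b)e\ge\langle\zeta\rangle^{-3}-C/\lambda$ everywhere.

*Force.* In physical variables, $E$ is the quadratic form of convolution with a constant multiple of the real even kernel $K(x,v)=\sum_k\check a_k(x)\check b_k(v)$. Integrating by parts in $v$ and $v'$, the contribution of $\Phi$ is the same multiple of

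$$\iint U(x,v)\,U(x',v')\;\nabla_vK(x-x',v-v')\cdot\big(\Phi(x,v)-\Phi(x',v')\big).\tag{8}$$

By scaling, $\int|\check a|\le C\lambda^{-1}$ and $\int|x|^\alpha|\check a|\le C\lambda^{-1-\alpha}$.

Derivatives of $b$ of any fixed order $k$ are $O(\langle\zeta\rangle^{-k})$, uniformly in $\lambda$. Split $b$ into smooth dyadic pieces $b_j$ supported where $\langle\zeta\rangle\asymp2^j\le C\lambda$. Each piece satisfies $\int|\nabla\check b_j|\le C2^j$ and $\int|v||\nabla\check b_j|\le C$. Summing over $j$,

$$\int|\nabla\check b|\le C\lambda,\qquad\int|v|\,|\nabla\check b|\le C\log(2\lambda).$$

By (7) and Young's inequality, the absolute value of (8) is at most

$$C\big(\lambda^{-1-\alpha}\cdot\lambda+\lambda^{-1}\log(2\lambda)\big)\le C\lambda^{-\alpha}.$$

**Conclusion.** Integrating $E'$ over $[0,T]$ gives

$$\int_0^T\!\!\int\psi(\xi/\lambda)^2\langle\zeta\rangle^{-3}|\hat U|^2\le C\lambda^{-\alpha}.$$

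On the support of $U$, the function $v^iv^j$ agrees with a fixed smooth compactly supported function $q(v)$, and $\int|\hat q|^2\langle\zeta\rangle^3<\infty$. Parseval's identity in $v$ and Cauchy–Schwarz in $(t,\zeta)$ therefore give

$$\int_{\lambda/2\le|\xi|\le2\lambda}|\hat m^{ij}(\xi)|^2\,d\xi\le C\lambda^{-\alpha}.$$

Multiply by $\lambda^{2s}$ and sum over dyadic $\lambda\ge1$. The series converges because $2s<\alpha$. Low frequencies are covered by $\|m^{ij}\|_2\le C$. ∎

### A.2 Proof of Theorem 4.1

By (2),

$$\log|\mathcal D|\le C\big(\varepsilon^{-d/(2+s)}+n\log n\big).$$

Represent the true manifold by an admissible $(N,g)$. Choose $g'\in\mathcal G_N$ within $\varepsilon$ of $g$; this choice does not depend on the sample. Round each $X_i$ to a nearest $z_i\in Z_N$, and let $D^\circ_{ij}=\operatorname{dist}_{g'}(z_i,z_j)$. Lemma 3.2 and the upper bound on the density of $\mu$ give

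$$\mathbb E(D^\circ_{ij}-D_{ij})^2\le C(\varepsilon^2+n^{-2}).\tag{9}$$

Condition on the points, and view matrices as vectors indexed by $i<j$. Put $Z=Y-p(D)$ and $V(D')=p(D')-p(D)$. The entries of $V(D')$ are at most $L\Lambda$ in absolute value. Define

$$W=\max_{D'\in\mathcal D}\Big(2\langle Z,V(D')\rangle-\tfrac12\|V(D')\|^2\Big).$$

For $t=1/(8L\Lambda\sigma^2)$, condition (1) gives $\mathbb Ee^{tW}\le|\mathcal D|$. Hence $\mathbb EW\le C\sigma^2\log|\mathcal D|$.

The least squares criterion is no larger at $\hat D$ than at $D^\circ$. Expanding the squares gives

$$\tfrac12\|V(\hat D)\|^2\le\|V(D^\circ)\|^2-2\langle Z,V(D^\circ)\rangle+W.$$

The middle term has conditional mean zero. Taking expectations, and using (9) and the slope bounds on $p$, we get

$$R(\hat D)\le C\Big(\varepsilon^2+\frac{\sigma^2\varepsilon^{-d/(2+s)}}{n^2}+\frac{\sigma^2\log n}n\Big).$$

The first two terms both equal $(\sigma^2/n^2)^{(4+2s)/(d+4+2s)}$. This exponent tends to $5/(d+5)$ as $s\uparrow1/2$. ∎

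### A.3 Proof of Theorem 4.2

We use a standard averaged form of the two-point method.

**Lemma A.1.** *Let $\omega$ have density $\pi$ with respect to a measure $\nu$, and let $\omega\mapsto\omega'$ be a bijection preserving $\nu$. Suppose the data have law $P_\omega$. Every estimator $\hat q$ of a real quantity $q(\omega)$ satisfies*

$$\mathbb E(\hat q-q)^2\ge\frac18\int\min\{\pi(\omega),\pi(\omega')\}\,\big(q(\omega)-q(\omega')\big)^2e^{-\mathrm{KL}(P_\omega\|P_{\omega'})}\,d\nu .$$

*Proof.* Write the risk as the average of its expressions in the variables $\omega$ and $\omega'$. The two squared errors sum to at least $(q(\omega)-q(\omega'))^2/2$. Finally, $\int\min\{dP_\omega,dP_{\omega'}\}\ge\frac12e^{-\mathrm{KL}}$ by the Bretagnolle–Huber inequality. ∎

We work on the torus $\mathbb R^d/\mathbb Z^d$ with $\mu$ equal to Lebesgue measure. For each of two priors, we bound the Bayes risk of estimating $D_{12}$. The same bound holds for every pair, and hence for their average.

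**The cost of locating a point.** Use the flat metric and reveal $X_2,\dots,X_n$. Apply Lemma A.1 with $\omega=X_1$ and $\omega'=X_1+te_1$, where $t=\sigma/(10\sqrt n)\le0.1$.

Only $n-1$ distances change, each by at most $t$. Thus $\mathrm{KL}\le C$ by (4). With constant probability, $X_1-X_2$ is within $0.05$ of $0.2e_1$, and then $D_{12}$ changes by at least $t/2$. The risk is therefore at least $c\sigma^2/n$.

If $d\le5$, then $(\sigma^2/n^2)^{5/(d+5)}\le\sigma/n\le\sigma^2/n$, and the theorem follows. From now on let $d\ge6$.

**A random geometry.** Let $1/h=\lceil(n^2/\sigma^2)^{1/(d+5)}\rceil$. For large $n$, the number $h$ is small and $nh\ge1$.

Take a smooth nonnegative partition of unity $(\psi_k)$ on the torus, made of translates of one fixed bump scaled to the grid of width $h$. For $\theta\in[-1,1]^{h^{-d}}$, define

$$g_\theta=\Big(1+h^2\sum_k\theta_k\psi_k\Big)^2dx^2 .$$

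The conformal factor is $1+O(h^2)$, its gradient is $O(h)$, and its Hessian is $O(1)$. Curvature, volume and diameter are therefore controlled in terms of $d$. Cheeger's lemma [5] then bounds the injectivity radius from below. So these spaces belong to $\mathfrak M$ when $\Lambda$ is large enough. Give the $\theta_k$ independent priors with density $\cos^2(\pi\theta_k/2)$ on $[-1,1]$.

A minimizing geodesic of $g_\theta$ has Euclidean length $O(1)$. Its Euclidean curvature is at most the gradient of the logarithm of the conformal factor, which is $O(h)$. Lift it to $\mathbb R^d$ and parametrize it on $[0,1]$ at constant Euclidean speed. If its endpoints are $x,y$, then

$$|\gamma(t)-z_t|\le C_0h,\qquad\text{where } z_t=(1-t)x+ty.\tag{10}$$

**The shift.** Reveal all the points. With constant probability, the flat distance between $X_1$ and $X_2$ lies in $[0.1,0.2]$. Fix such $X_1,X_2$. For every $\theta$, a minimizing geodesic between them follows the shortest flat segment in the sense of (10), since all other lifts are at distance at least $0.8$.

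Let $J$ index the bumps that meet the $C_0h$-neighborhood of the middle third of this segment. Let $\Omega$ be the union of their supports. Then $|J|\le C/h$, and $\Omega$ lies in a tube of radius $Ch$ about the middle third. Put

$$\theta'=\theta+c_0\sqrt h\,\mathbf 1_J.$$

The square root of the one-dimensional prior density is Lipschitz on $\mathbb R$. The Hellinger affinity between the prior and its shift is thus at least $1-C|J|c_0^2h$, which is at least $1/2$ for small $c_0$. The integral of the minimum of two densities is at least half their squared affinity, so here it is at least $1/8$.

Now take $\theta,\theta'$ in the support of the prior. On the middle third of the $g_{\theta'}$-geodesic from $X_1$ to $X_2$, we have $\sum_{k\in J}\psi_k=1$. Measuring that curve in $g_\theta$ gives

$$\operatorname{dist}_{g_{\theta'}}(X_1,X_2)-\operatorname{dist}_{g_\theta}(X_1,X_2)\ge ch^{5/2}.\tag{11}$$

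For any pair $i,j$, let $\ell_{ij}$ be the Euclidean length inside $\Omega$ of a minimizing $g_\theta$-geodesic. Measuring that curve in $g_{\theta'}$ gives

$$0\le\operatorname{dist}_{g_{\theta'}}(X_i,X_j)-\operatorname{dist}_{g_\theta}(X_i,X_j)\le c_0h^{5/2}\ell_{ij}.\tag{12}$$

**The information in the shift.** Let $\Omega^+\subset\mathbb R^d$ be the $C_0h$-neighborhood of the lifts of $\Omega$. Only boundedly many lifts matter, and each lies in a tube of radius $Ch$. By (10),

$$\ell_{ij}\le C\int_0^1\mathbf 1\{z_t\in\Omega^+\}\,dt.$$

We bound expectations by integrating over all lifted displacements $y-x$ in a fixed ball.

Suppose first that $i,j\ge3$. Use $(z_t,\,y-x)$ as variables, a change with Jacobian one. The condition $z_t\in\Omega^+$ has measure $O(h^{d-1})$. Given $z_t$, the condition $z_{t'}\in\Omega^+$ has measure $O(\min\{1,(h/|t-t'|)^{d-1}\})$. Integrating over $t$ and $t'$ yields

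$$\mathbb E\ell_{ij}^2\le Ch^d.$$

Suppose next that $i\le2<j$. The point $x=X_i$ is at distance at least $c$ from $\Omega^+$, so only times $t\ge c$ contribute. At these times $z_t$ has bounded density. Hence

$$\mathbb E\ell_{ij}^2\le C\,\mathbb E\ell_{ij}\le Ch^{d-1}.$$

By (4) and (12), averaging over $X_3,\dots,X_n$ gives

$$\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac{Ch^5}{\sigma^2}\big(n^2h^d+nh^{d-1}+1\big)\le C.$$

Here we used $n^2h^{d+5}\le\sigma^2$ and $nh\ge1$. Apply Lemma A.1 conditionally on the points, and then use (11) and Jensen's inequality. The risk is at least $ch^5\ge c(\sigma^2/n^2)^{5/(d+5)}$. The larger of our two lower bounds is at least half their sum. ∎

### A.4 Proof of Theorem 4.3

Let $h=C(\log n/n)^{1/d}$. By volume comparison, a covering argument and Chernoff's inequality, every ball of radius $t\in[h,1]$ contains at least $cnt^d$ points of each block. This event and the polynomially many concentration bounds below hold together with probability at least $1-1/n$.

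Choose a constant $\ell_1$ much smaller than $1/\Lambda$, then $\beta\ll\ell_1$, and set $\ell=\ell_1/(12L^2)$. We use two standard consequences of Jacobi field comparison. Exponential maps are uniformly bi-Lipschitz on balls of radius $4\ell_1$. The distance function on $M\times M$ has bounded Hessian wherever it lies between a fixed positive constant and $4\ell_1$.

**Step 1: the sets $S_i$ are large and localized.** Put $P_{il}=p(D_{il})$. Given the points, each average defining $T_{ij}$ has independent terms with bounded moments of every fixed order. Uniformly in $i,j,k$, it is therefore within $o(1)$ of $\operatorname{avg}_l(P_{il}-P_{jl})P_{kl}$. It follows that $T_{ij}\le CD_{ij}+o(1)$.

Taking $X_k$ within $h$ of $X_i$, and then within $h$ of $X_j$, gives

$$\operatorname{avg}_l(P_{il}-P_{jl})^2\le2T_{ij}+o(1).$$

If $D_{ij}\ge\beta$, the points within $\beta/4$ of $X_i$ make the left side at least $c\beta^{d+2}$. So for a small constant $\tau$, each $S_i$ has at least $cn$ points, all within $\beta$ of $X_i$.

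**Step 2: distances up to a constant factor.** We claim that, with $e=C\sqrt{\log n/n}$,

$$D_{ij}/(2L)-e\le\Delta^S_{ij}\le LD_{ij}+e\qquad(i,j\notin S).\tag{13}$$

The sets $S_k$ use only observations within $S$. By (1), every average in $\Delta^S_{ij}$ is thus within $e$ of its conditional mean. This proves the upper bound.

For the lower bound, we find a point $z_0$ such that

$$\operatorname{dist}(X_i,z)-\operatorname{dist}(X_j,z)\ge D_{ij}/2\qquad\text{whenever }\operatorname{dist}(z,z_0)\le2\beta.$$

If $D_{ij}>\ell_1$, take $z_0=X_j$. Otherwise, extend the geodesic from $X_i$ through $X_j$ by a further length $\ell_1$, and let $z_0$ be its end. Between $X_i$ and $X_j$, the direction to $z$ makes an angle of at most $C\beta/\ell_1\le\pi/3$ with the geodesic, so the first variation formula gives the inequality. Some $S_k$ lies within $2\beta$ of $z_0$, which proves (13).

For large $n$, (13) has three consequences:

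- Short pairs have $D_{ab}<\ell$.
- Long pairs have $D_{ab}>4\ell$.
- Medium pairs have $\ell/(5L^2)\le D_{ab}\le11L^2\ell$.

In particular, every pair at distance in $[\ell,4\ell]$ is medium.

**Step 3: medium pairs.** By (13), the sets $A\ni a$ and $B\ni b$ have radius $O(r)$ and at least $cnr^d$ points each. They are disjoint. The Hessian bound gives

$$D_{ij}=u_i+v_j+O(r^2)\quad\text{on }A\times B,\qquad\text{where } u_i=D_{ib},\quad v_j=D_{aj}-D_{ab}.$$

Given the points, the observations on $A\times B$ are independent of those used to select $A$ and $B$. Also, $\sqrt{\log n/(nr^d)}=r^2$. For large $C_1$, every row and column average of $p(u_i+v_j)-Y_{ij}$ is therefore at most $\delta/2$ in absolute value.

Bounding the smooth part of (3) below by its tangent plane at $(u,v)$ shows that (3) is coercive, so a minimizer exists. By optimality, the row and column averages of $p(\hat u_i+\hat v_j)-Y_{ij}$ are at most $\delta$ in absolute value.

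Put $x_i=\hat u_i-u_i$ and $y_j=\hat v_j-v_j$. Transfer a constant between $x$ and $y$ so that $\operatorname{avg}y=0$. The slope bounds give weights $w_{ij}\in[1/L,L]$ for which every row and column average of $w_{ij}(x_i+y_j)$ is at most $2\delta$ in absolute value. With $\|\cdot\|$ denoting root mean square,

$$\frac{\|x\|^2+\|y\|^2}{L}\le\operatorname{avg}w_{ij}(x_i+y_j)^2\le2\delta(\|x\|+\|y\|).$$

Thus $\|x\|+\|y\|\le4L\delta$. Row $a$ now gives $|x_a|/L\le2\delta+L\|y\|$, and column $b$ gives the corresponding bound on $|y_b|$. Since $u_a+v_b=D_{ab}$, we obtain $|\hat D_{ab}-D_{ab}|\le C_2\delta$ for a suitable $C_2$. Hence $D^-_{ab}\le D_{ab}\le D^+_{ab}$.

**Step 4: long pairs.** By the triangle inequality, the output is at least $D_{ab}$. For the other direction, divide a minimizing geodesic into boundedly many equal pieces of length in $[1.5\ell,3\ell]$. Move each interior division point to a sample point within distance $h$. Consecutive points then form medium pairs.

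The total length is minimized at the original division points, so its first variation vanishes there. Moving the points increases it by $O(h^2)$. The output is therefore at most $D_{ab}+C(\delta+h^2)$.

**Step 5: short pairs.** By the triangle inequality, the output is at most $D_{ab}$. Extend the geodesic from $X_a$ through $X_b$ by a further length $2\ell$, to a point $z_0$. The function

$$z\mapsto\operatorname{dist}(X_a,z)-\operatorname{dist}(X_b,z)$$

attains its maximum $D_{ab}$ at $z_0$ and has bounded Hessian nearby. A sample point $X_k$ within $h$ of $z_0$ forms medium pairs with both $a$ and $b$, and $D_{ak}-D_{bk}\ge D_{ab}-Ch^2$. The output is therefore at least $D_{ab}-C(\delta+h^2)$.

Since $h^2=O(r^2)$, every pair has error $O(r^2)=O((\log n/n)^{2/(d+4)})$. ∎
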